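# FedCRB: Finding Global Optima in Multi-Basin Federated Learning with Cross-Round Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

A client with a non-convex loss returns different local optima from different initializations. Cross-round aggregation caches these models and selects a combination of small divergence, which succeeds only if the right optima have entered the cache. We determine how many rounds it takes to put them there. Suppose that local training has at most $K$ possible outcomes and never travels farther than the distance to a target optimum. Our method, FedCRB, then finds every such target exactly in $K\,\mathrm{polylog}\,K$ rounds. The bound depends neither on the dimension nor on the spacing of the optima. More generally, a stability index $\lambda\ge1$ allows optima of unequal depth, and the optimal round complexity is $K^{\lambda\pm o(1)}$ for every fixed $\lambda$. This yields exact global minimizers for a class of non-convex federated problems. It also shows that $K$ points in Euclidean space can be reconstructed from $\tilde O(K)$ nearest-neighbor queries, where the earlier bounds known to us are exponential in high dimension.

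## 1 Introduction

In Federated Learning (FL), a server repeatedly sends out a model and aggregates the results of local training (McMahan et al., 2017). Wang et al. (2024) observed that one client may reach several local optima in different rounds. Their method, FedCDA, caches these models and averages one per client, chosen to minimize loss plus divergence. Their analysis addresses stationarity, and shows a benefit when a combination of small divergence is already cached.

It does not show that such a combination ever appears. Let two clients have optima $\{-1,10\}$ and $\{1,10\}$, and let each return the optimum nearest to its initialization. Starting from $0$, any rule that averages past local models stays in $[-1,1]$, and the shared optimum is never seen. In $d$ dimensions, an unseen optimum may be surrounded by others at an unknown scale, and a grid search is exponential in $d$.

We show that past rounds contain enough information to guide the search. FedCRB (Cross-Round Branching) keeps a population of noisy initializations. It moves each one toward the local model it produced, and replicates it when that model is closer than the one from the preceding generation. Clients are unchanged. Our contributions are:

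- **A dimension-free discovery bound.** All $\lambda$-stable optima of a client are found in $K^\lambda\,\mathrm{poly}(\lambda,\log K)$ rounds, even if local training is random or history-dependent. Nearest-optimum clients have $\lambda=1$.
- **Global optimality.** A shared stable minimizer is found with a number of broadcast rounds independent of the number of clients. For isotropic basins no shared minimizer is needed: FedCDA's selection rule, applied to our caches, is globally optimal.
- **A matching exponent.** No server succeeds in $K^{\lambda-\varepsilon}$ rounds, even to constant accuracy.
- **Limits.** The cost becomes exponential in $d$ if the target basin is sharper than a competing one, or if competing optima form hyperplanes.

## 2 Related Works

**Aggregation and Projections.** Jhunjhunwala et al. (2023) view overparameterized local training as projection onto a convex solution set. For non-convex sets, averaged projections converge locally under regularity conditions (Lewis et al., 2009). Novoselov et al. (2026) study minimax complexity under interpolation. Our question concerns global search when only the outcome of local training is visible.

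**Nearest-Neighbor Queries.** The closest results concern reconstruction of a hidden point set. For $K$ unit vectors, Prabhu & Woodruff (2024) give a deterministic algorithm with $O(K^{\lfloor d/2\rfloor})$ queries. Black & So (2026), cited here from memory, give bounds in terms of the kissing number, which is exponential in the dimension. They also give exponential lower bounds when queries are confined to certain domains. Our randomized $\tilde O(K)$ bound uses unrestricted queries. It applies on the sphere too, because normalizing a query does not change its nearest unit vector.

**Particle Methods.** Several ingredients are classical. Replicating promising particles underlies the methods of Aldous & Vazirani (1994) and Del Moral et al. (2006). Our Gaussian move is the reverse step of a diffusion model (Ho et al., 2020), with local training as the denoiser. For $\lambda=1$, the integral controlling our population is the normalizer of Shtarkov (1987). We bound its generalization by entropic smoothing and Gaussian interpolation, in the spirit of Chatterjee (2005). Skipping empty scales follows the idea of compressed net-trees (Har-Peled & Mendel, 2006).

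## 3 Setup

The goal is to minimize $F=\frac1N\sum_{n=1}^NF_n$ over $\mathbb R^d$. In one round, the server sends each client an initialization $w$, called a *query*. The client returns a trained model $y$, its *reply*, together with the loss at $y$. A round is a *broadcast* if all queries coincide. Arithmetic is exact. We first consider one client.

**Assumption 1 (Finitely Many Optima).** *All replies lie in a fixed unknown set $S\subset\mathbb R^d$ with $|S|\le K$, where $K\ge2$.*

Replies may be random and may depend on the entire past.

**Assumption 2 (Stability).** *Let $\lambda\ge1$ and $\theta=\frac{\lambda-1}{\lambda+1}$. Each target $u\in S$ is $\lambda$-stable, meaning that every query $w$ and its reply $y$ satisfy*
$$\|w-y\|^2\le\|w-u\|^2+\theta\|y-u\|^2,\quad\text{equivalently}\quad\langle w-u,y-u\rangle\ge\frac{\|y-u\|^2}{\lambda+1}.\tag{1}$$

**Assumption 3 (Known Radius).** *The server knows $K$, $\lambda$ and some $R_0>0$ with $\|u\|\le R_0$ for every target.*

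The value of $R_0$ will not affect the bound. For $\lambda=1$, condition (1) says that training travels no farther than the distance to $u$. If the client returns a nearest point of $S$, all of $S$ is $1$-stable. Here is a broader source of examples.

**Proposition 1.** *Let the loss be $\min_kf_k$, and let the reply be $a_k$ for some $k$ attaining this minimum at the query. Suppose $f_k(w)\ge b_k+\frac L2\|w-a_k\|^2$ for all $k$ and $w$, with equality for $k=j$. If $b_j-b_k\le\theta\frac L2\|a_j-a_k\|^2$ for all $k$, then $a_j$ is $\lambda$-stable.*

Indeed, $b_k+\frac L2\|w-a_k\|^2\le f_k(w)\le f_j(w)$ rearranges to (1). Thus a deepest, flattest isotropic basin is $1$-stable, whatever the shapes of the others. This covers the desired optima in the example of Wang et al. (2024, Appendix A).

We call a problem *$\lambda$-isotropic* if, with distinct centers for each client,
$$F_n(w)=\min_{k\le K}\Big\{b_{n,k}+\frac L2\|w-a_{n,k}\|^2\Big\},\qquad|b_{n,j}-b_{n,k}|\le\theta\frac L2\|a_{n,j}-a_{n,k}\|^2.\tag{2}$$
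The second condition holds for some finite $\lambda$ whenever each piece is the only active one at its own center. Equal depths give $\lambda=1$. The region where a piece is active is convex and has the center in its interior. Gradient descent with a constant step at most $1/L$ therefore converges to that center, and every center is $\lambda$-stable. Exchanging minima gives
$$\min_wF(w)=\min_{w^1,\dots,w^N}\frac1N\sum_n\Big[F_n(w^n)+\frac L2\|\bar w-w^n\|^2\Big],\qquad\bar w=\frac1N\sum_nw^n,\tag{3}$$
where $w^n$ ranges over the centers of client $n$. The right side is FedCDA's selection objective.

## 4 Methodology

Let $Z\ge3$ be the least integer such that
$$Ke^{-Z^2/2}\le\frac1{100H^3},\qquad\text{where }H=4\lambda^2Z.\tag{4}$$
Then $H\ge12$, $H^2\ge\ln K$ and $H=O(\lambda^2\sqrt{\log(\lambda K)})$. Put $\rho=1/(1+H^{-2})$, and let $\ell$ be the least integer with $\rho^{\ell/2}\le1/(8H)$. We have
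$$\ell+1\le4H^2\ln(8H)+2\le3H^3.$$
The remaining parameters are
$$\eta=\frac1{4H^2},\quad J=\lceil\eta^{-2}\rceil,\quad m=128(\ell+1),\quad\nu=\lceil\log_2(15H^4)\rceil,\quad Q=\lceil7\ln(20\nu K^2)\rceil.$$
A set is *$r$-separated* if its pairwise distances exceed $r$. The method has three components.

**First, aggregation across rounds.** The procedure $\mathrm{Aggregate}(x)$ returns a mean model $\mu$ and a divergence $V$. It queries $x$ and receives $y_0$. If $\lambda=1$, it returns $(y_0,0)$. Otherwise it sets $c_1=y_0$ and, for $j=1,\dots,J$,
$$\text{queries }x+\theta(x-c_j),\quad\text{receives }y_j,\quad\text{and sets }c_{j+1}=(1-\eta)c_j+\eta y_j.$$
It returns $\mu=\frac1J\sum_{j=1}^Jy_j$ and $V=\frac1J\sum_{j=1}^J\|y_j-\mu\|^2$.

**Second, branching.** The procedure $\mathrm{Refine}(C,\sigma)$ takes a set $C$ of cached models. Let $\sigma_i=\sigma\rho^{i/2}$, and let $\varphi_i$ be the density of $\mathcal N(0,\sigma_i^2I)$. A *particle* is a pair $(x,p)\in\mathbb R^d\times(0,\infty)$.

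Generation $0$ is a Poisson process of intensity $m\max_{c\in C}\varphi_0(x-c)$, with $p=\max_{c\in C}\varphi_0(x-c)$. To sample it, draw a Poisson$(m)$ number of points from each $\mathcal N(c,\sigma^2I)$ and keep those whose nearest center is $c$.

For each particle $(x,p)$ of generation $i\le\ell$, compute $(\mu,V)=\mathrm{Aggregate}(x)$ and
$$\pi=\varphi_i(x-\mu)\,e^{-V/(2\lambda\sigma_i^2)}.$$
Discard the particle if any of its replies is farther than $(H+1)\sigma$ from $C$. Once a generation $i<\ell$ has been answered, each remaining particle independently has a Poisson$(\pi/p)$ number of independent children,
$$x'\sim\mathcal N\big(\mu+\rho(x-\mu),\ \rho(1-\rho)\sigma_i^2I\big),\qquad p'=\varphi_{i+1}(x'-\mu)\,e^{-V/(2\lambda\sigma_i^2)}.\tag{5}$$
For $\lambda=1$, the mean number of children is simply $\exp\big((\|x-y_{\rm old}\|^2-\|x-y_{\rm new}\|^2)/(2\sigma_i^2)\big)$. Here $y_{\rm old}$ is the parent's reply and $y_{\rm new}$ is the particle's own.

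**Third, skipping empty scales.** The procedure $\mathrm{Shrink}(c,R)$ makes $Q$ independent queries from $\mathcal N(c,4R^2I)$. Let $D$ be the largest distance from $c$ to a reply lying within $3HR$ of $c$, with $D=0$ if there is none. If $D>0$, it adds the closed ball $B(c,r)$ to a queue, where
$$r=\min\{R,\,2^{\lceil\log_2(HD)\rceil}\}.$$

### 4.1 FedCRB Algorithm

**Algorithm 1.** Cache every reply received.

1. Query $0$ and receive $c$. Call $\mathrm{Shrink}(c,R)$ for a power of two $R\ge(\lambda+1)R_0$.
2. While the queue is nonempty, perform a *phase*:
   - Remove all balls of the largest radius $R$. Let $C$ be a maximal $R$-separated subset of their centers.
   - Run $\mathrm{Refine}(C,2R)$ a total of $Q$ times.
   - Among the resulting replies within $3HR$ of $C$, take a maximal $R/4$-separated subset $C'$.
   - Call $\mathrm{Shrink}(c',R/2)$ for each $c'\in C'$.
3. Return the cache.

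## 5 Theoretical Analysis

We first bound the cost of discovery, then apply the bound to FL, and finally give lower bounds.

**Theorem 1 (Discovery of All Stable Optima).** *Under Assumptions 1–3, there is a budget*
$$T_\lambda(K)=K^\lambda\,\mathrm{poly}(\lambda,\log K),\qquad T_1(K)=O\big(K\log^3K\,(\log\log K)^3\big),$$
*such that Algorithm 1, stopped after $T_\lambda(K)$ rounds, has cached every target with probability at least $1/2$. Repeating it $\lceil\log_2(1/\beta)\rceil$ times raises this probability to $1-\beta$.*

*Ideas of Proof:* Give a particle the value $\varphi_i(x-u)/p$. Branching preserves the expected total value for every $u$ simultaneously, although the server does not know $u$. Stability bounds the variance added by each generation, so some particle is likely to follow $u$ to the final scale. A heat-equation estimate bounds the population by the $\lambda$-th power of a local covering number. These covering numbers sum to $O(K\log H)$ over all phases. The details are in Appendix A.1.

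Recovering $K$ optima requires at least $K$ replies, so the case $\lambda=1$ is optimal up to logarithms.

**Theorem 2 (Global Optimality).** *In each case below, the server finds an exact global minimizer of $F$ with probability at least $1-\beta$.*

*(a) The clients satisfy Assumption 1, and some global minimizer of norm at most $R_0$ is $\lambda$-stable for all of them. Then $T_\lambda(K)\lceil\log_2(1/\beta)\rceil+K$ broadcast rounds suffice.*

*(b) The problem is $\lambda$-isotropic, with centers of norm at most $R_0$. Then $T_\lambda(K)\lceil\log_2(N/\beta)\rceil$ rounds with client-specific queries suffice.*

The proof is in Appendix A.2. Part (b) bounds communication only, since the final selection (3) remains a combinatorial problem.

**Theorem 3 (Optimality of the Exponent).** *Fix $\lambda\ge1$ and $\varepsilon>0$. For large $K$ there is a distribution over problems satisfying both hypotheses of Theorem 2, with $N=\lceil2\lambda\rceil$, $L=2$, $R_0=\sqrt\lambda$ and $d=O_{\lambda,\varepsilon}(\log K)$, on which the following holds. Any randomized server using at most $K^{\lambda-\varepsilon}$ rounds outputs $w$ with $F(w)-\min F\ge1/4$ with probability $1-o(1)$, even with client-specific queries.*

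The proof is in Appendix A.3. Wang et al. (2024) close by raising the role of sharpness. Proposition 1 handles competitors that are sharper than the target. The next theorem shows that the reverse situation is intractable, and that Assumption 1 cannot simply be dropped.

**Theorem 4 (Exponential Barriers).** *Let $d\ge3$ and $0<\gamma\le1$. There are distributions over two-client problems with a shared zero-loss optimum in the unit ball such that, for every $T$-round server:*

*(a) With two isotropic basins per client, of curvature $1+\gamma$ at the shared optimum and $1$ at the other, $\Pr[F(w)<\gamma/50]\le2(T+1)e^{-\gamma(d-1)/8}$. Clients return the center of an active basin.*

*(b) With nearest-point clients whose optima are a point and two hyperplanes, $\Pr[F(w)<1/128]\le2(T+1)2^{-(d-1)}$.*

The proof is in Appendix A.4.

## 6 Conclusion

Models from earlier rounds can direct the search for new optima as well as supply candidates for aggregation. With $K$ possible outcomes of local training, finding the $\lambda$-stable ones costs $K^{\lambda\pm o(1)}$ rounds in the worst case, and the upper bound holds in every dimension.

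The model is idealized, and we report no experiments. It assumes exact local convergence, and stability must hold at Gaussian initializations whose norm grows like $\sqrt d$. Inexact training and the optimal logarithmic factors remain open.

## A Proofs

### A.1 Proof of Theorem 1

Statements about a procedure hold conditionally on the history before it is called. Fix a target $u$. Call $x$ *$\sigma$-regular* if
$$\langle x-u,s-u\rangle\le Z\sigma\|s-u\|\quad\text{for all }s\in S.$$
By (4) and a union bound, a draw from $\mathcal N(u,\sigma^2I)$ is irregular with probability at most $1/(100H^3)$.

**Lemma 1.** *If $x$ is $\sigma$-regular, all replies in $\mathrm{Aggregate}(x)$ lie within $H\sigma$ of $u$, and*
$$\|x-\mu\|^2+V/\lambda\le\|x-u\|^2+2\sigma^2.$$

*Proof.* Translate so that $u=0$, and put $A=2\lambda Z\sigma$. By (1) and regularity, $\|y_0\|\le(\lambda+1)Z\sigma\le A$. Together with (1), this settles the case $\lambda=1$.

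For $\lambda>1$, condition (1) at the query $(1+\theta)x-\theta c_j$ gives
$$\|y_j\|^2+(\lambda-1)\langle c_j,y_j\rangle\le2\lambda\langle x,y_j\rangle\le A\|y_j\|.\tag{6}$$
We show by induction that $\|c_j\|\le2A$. This holds for $j=1$. If it holds for $j$, then (6) gives
$$\|y_j\|\le A+(\lambda-1)\|c_j\|\le2\lambda A=H\sigma.$$
Also, (6) implies that $\langle c_j,y_j\rangle\le0$ or $\|y_j\|\le A$. In either case $\langle c_j,y_j\rangle\le2A^2$. Since $\eta\lambda^2\le1$,
$$\|c_{j+1}\|^2\le4A^2\big[(1-\eta)^2+\eta(1-\eta)+\eta^2\lambda^2\big]\le4A^2.$$
Hence all $c_j$ and $y_j$ have norm at most $H\sigma$.

The update of $c_j$ gives the identity
$$\langle c_j,y_j\rangle=\|c_j\|^2+\frac{\|c_{j+1}\|^2-\|c_j\|^2}{2\eta}-\frac\eta2\|y_j-c_j\|^2.$$
Let $\bar c$ be the average of $c_1,\dots,c_J$. Then $\mu-\bar c=(c_{J+1}-c_1)/(\eta J)$, so $\|\bar c\|^2\ge\|\mu\|^2-4H^2\sigma^2/(\eta J)$. Averaging the identity and using convexity,
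$$\frac1J\sum_j\langle c_j,y_j\rangle\ge\|\mu\|^2-H^2\sigma^2\Big(\frac{9}{2\eta J}+2\eta\Big)\ge\|\mu\|^2-2\sigma^2.$$
Now average the first inequality of (6), using $\frac1J\sum_j\|y_j\|^2=\|\mu\|^2+V$. This gives $\lambda\|\mu\|^2+V-2(\lambda-1)\sigma^2\le2\lambda\langle x,\mu\rangle$, which implies the claim. ∎

**Lemma 2.** *In $\mathrm{Refine}$, for every generation $i$ and measurable $h\ge0$,*
$$\mathbb E\sum_{(x,p)\text{ in generation }i}\frac{h(x)}p\le m\int h.$$

*Proof.* For $i=0$, equality holds by the choice of intensity. Let $k_i$ be the density of $\mathcal N(0,(1-\rho)\sigma_i^2I)$, and let $b_i(x'\mid x,\mu)$ be the Gaussian density in (5). Bayes' formula for a sum of two independent Gaussians gives, for every $a\in\mathbb R^d$,
$$\varphi_i(x-a)\,b_i(x'\mid x,a)=\varphi_{i+1}(x'-a)\,k_i(x-x').\tag{7}$$
In particular, $\pi\,b_i(x'\mid x,\mu)=p'k_i(x-x')$. The expected contribution of the children of a retained particle is therefore
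$$\frac\pi p\int b_i(x'\mid x,\mu)\frac{h(x')}{p'}\,dx'=\frac{(k_i*h)(x)}p.$$
Discarded particles contribute nothing. Induction and $\int k_i*h=\int h$ finish the proof. ∎

**Lemma 3.** *If $\mathrm{dist}(u,C)\le\sigma$, then with probability at least $1/2$, $\mathrm{Refine}(C,\sigma)$ receives a reply within $\sigma/8$ of $u$.*

*Proof.* Give a particle of generation $i$ the value $v=\varphi_i(x-u)/p$, and call it regular if $x$ is $\sigma_i$-regular. By Lemma 1, a regular particle is retained and satisfies
$$\|\mu-u\|\le H\sigma_i,\qquad\zeta:=\varphi_i(x-u)/\pi\le e.$$
By (7), applied with $a=u$ and $a=\mu$, each of its children has value
$$v'=\zeta\,\frac{b_i(x'\mid x,u)}{b_i(x'\mid x,\mu)}.$$
These two Gaussians have covariance $\rho(1-\rho)\sigma_i^2I$, and their means differ by $(1-\rho)(u-\mu)$. Since $(1-\rho)/\rho=H^{-2}$,
$$\mathbb Ev'=\zeta,\qquad\mathbb Ev'^2=\zeta^2\exp\Big(\frac{\|u-\mu\|^2}{H^2\sigma_i^2}\Big)\le e^2\zeta.$$
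The number of children is Poisson with mean $\pi/p=v/\zeta$. Conditionally on all replies through generation $i$, their total value thus has mean $v$ and variance at most $8v$.

Let $M_i$ be the total value of the generation-$i$ particles whose strict ancestors are all regular. Let $B_i$ be the part of $M_i$ due to irregular particles. Lemma 2 gives $\mathbb EM_i\le m$ and $\mathbb EB_i\le m/(100H^3)$. Write
$$M_0=m+\xi_0,\qquad M_{i+1}=M_i-B_i+\xi_{i+1}.$$
The $\xi_i$ are martingale differences, and $\mathbb E\xi_i^2\le8m$ for $i\ge1$. For $c\in C$ with $\|c-u\|\le\sigma$, the Poisson variance formula gives
$$\mathbb E\xi_0^2\le m\int\frac{\varphi_0(x-u)^2}{\varphi_0(x-c)}\,dx\le em.$$
Therefore $\sum_{i=0}^\ell\xi_i$ has variance at most $8m(\ell+1)=m^2/16$. Chebyshev's and Markov's inequalities give
$$\Pr\Big[\sum_i\xi_i\le-\frac m2\Big]\le\frac14,\qquad\Pr\Big[\sum_iB_i\ge\frac m2\Big]\le0.06.$$
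Outside these events, $M_\ell-B_\ell=m+\sum_i\xi_i-\sum_iB_i>0$. Generation $\ell$ then contains a regular particle, whose replies lie within $H\sigma_\ell\le\sigma/8$ of $u$. ∎

The next lemma is the source of the exponent $\lambda$. For a probability vector $q$ on a finite set, write $\mu_q=\sum_sq_ss$ and $V_q=\sum_sq_s\|s-\mu_q\|^2$.

**Lemma 4.** *Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$. If a nonempty $S'\subseteq S$ is covered by $n$ balls of radius $\sigma/H$, then*
$$\int\max_{q\text{ on }S'}\varphi(x-\mu_q)\,e^{-V_q/(2\lambda\sigma^2)}\,dx\le5n^\lambda.$$

*Proof.* Rescale to $\sigma=1$. Partition $S'$ into at most $n$ groups $G$, each contained in a ball of radius $1/H$. Let $\hat q=(q_G)$ be the vector of group masses, and let $\mathrm{Ent}$ denote Shannon entropy. For $z\in\mathbb R^d$ and $\tau\ge0$, define
$$\Psi(z,\tau)=\max_q\Big\{\langle z,\mu_q\rangle-\frac\tau2\Big(\|\mu_q\|^2+\frac{V_q}\lambda\Big)+\lambda\,\mathrm{Ent}(\hat q)+H^{-2}\mathrm{Ent}(q)\Big\}.$$
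Entropies are nonnegative, so the integral is at most $\mathbb Ee^{\Psi(g,1)}$ for a standard Gaussian $g$.

The expression
$$\|\mu_q\|^2+V_q/\lambda=(1-1/\lambda)\|\mu_q\|^2+\lambda^{-1}\sum_sq_s\|s\|^2$$
is convex in $q$. The term $\mathrm{Ent}(q)$ thus makes the maximizer unique and interior, and the implicit function theorem makes it smooth in $(z,\tau)$. At this maximizer,
$$\nabla\Psi=\mu_q,\qquad\partial_\tau\Psi=-\tfrac12\|\mu_q\|^2-\frac{V_q}{2\lambda}.\tag{8}$$

Fix a unit vector $e$, and let $\dot q$ be the derivative of the maximizer as $z$ moves along $e$. Then $\sum_s\dot q_s=0$. Write $\mu_G$ for the conditional mean of group $G$, and $G(s)$ for the group containing $s$. We have
$$\partial_e^2\Psi=\sum_s\dot q_s\langle e,s\rangle=\sum_G\dot q_G\langle e,\mu_G-\mu_q\rangle+\sum_s\dot q_s\langle e,s-\mu_{G(s)}\rangle.\tag{9}$$
Differentiate the first-order optimality condition and pair it with $\dot q$. This shows that $\partial_e^2\Psi$ equals the negative Hessian of the objective in $q$, evaluated at $\dot q$. Dropping the nonnegative contribution of the $\tau$-term,
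$$\partial_e^2\Psi\ge\lambda\sum_G\frac{\dot q_G^2}{q_G}+H^{-2}\sum_s\frac{\dot q_s^2}{q_s}.\tag{10}$$
Subtract (10) from twice (9), and apply $2ab-ta^2\le b^2/t$ to each term:
$$\partial_e^2\Psi\le\frac1\lambda\sum_Gq_G\langle e,\mu_G-\mu_q\rangle^2+H^2\sum_sq_s\langle e,s-\mu_{G(s)}\rangle^2.$$
The variance between groups is at most $V_q$, and the variance within each group is at most $H^{-2}$. Summing over an orthonormal basis gives $\Delta\Psi\le V_q/\lambda+1$. With (8),
$$\big(\partial_\tau+\tfrac12\Delta\big)e^\Psi=\big(\partial_\tau\Psi+\tfrac12\|\nabla\Psi\|^2+\tfrac12\Delta\Psi\big)e^\Psi\le\tfrac12e^\Psi.$$
The derivatives in (8) are bounded. So is the spatial Hessian, since $\Psi$ is convex in $z$ with bounded Laplacian. We may therefore differentiate $\mathbb Ee^{\Psi(\sqrt\tau g,\tau)}$ and integrate by parts, obtaining
$$\mathbb Ee^{\Psi(g,1)}\le e^{1/2}e^{\Psi(0,0)}\le e^{1/2}n^\lambda K^{1/H^2}\le5n^\lambda.\qquad∎$$

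**Lemma 5.** *Any ball $B(c,r)$ queued by $\mathrm{Shrink}(c,R)$ has a witness $y\in S$ with $r/(2H)\le\|y-c\|\le3Hr$. If $0<\|u-c\|\le R$, a ball containing $u$ is queued with probability at least $1-e^{-Q/7}$.*

*Proof.* The reply attaining $D$ is a witness, by the definition of $r$.

Put $v=u-c$ and write a query as $c+2Rg$. Consider the event that $\langle g,v\rangle\ge\|v\|$ and
$$\langle g,s-a\rangle\le Z\|s-a\|\quad\text{for all }s\in S,\ a\in\{c,u\}.$$
Its probability is at least $0.158-2Ke^{-Z^2/2}\ge1/7$. On this event, (1) gives $\|y-u\|\le(\lambda+1)(2Z+1)R\le\frac32HR$ for the reply $y$. Hence $\|y-c\|\le3HR$. Condition (1) also gives $\langle2Rg-v,(y-c)-v\rangle\ge0$, so
$$(2Z+1)R\|y-c\|\ge2R\|v\|-\|v\|^2\ge R\|v\|.$$
If the event occurs for any of the $Q$ queries, then $HD\ge\|v\|$, and the queued ball contains $u$. ∎

Each phase queues only smaller radii, so each power of two is processed at most once. For the phase of radius $R$, let $S_R$ be the points of $S$ within $3HR$ of $C$. Let $n_R$ be the largest size of an $R/H^3$-separated subset of $S_R$.

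**Lemma 6.** *In every execution, $\sum_Rn_R\le2\nu K$. In particular, there are at most $2\nu K$ phases.*

*Proof.* Let $P(t)$ be the largest size of a $t$-separated subset of $S$, and put $r=R/H^3$. Take an $r$-separated $X\subseteq S_R$ of size $n_R$, and extend it to a maximal $r$-separated $\tilde X\subseteq S$.

Every $x\in X$ has a *partner* in $X\setminus\{x\}$ within distance $7HR$. To see this, take $c\in C$ within $3HR$ of $x$. Both $c$ and its witness lie in $S_R$, and they are more than $2r$ apart. They are therefore within $r$ of two distinct points of $X$, both at distance at most $6HR+r$ from $x$.

Take a largest $15HR$-separated subset of $S$, and move each of its points by at most $r$ to a point of $\tilde X$. The resulting set $Y$ is $14HR$-separated and has size $P(15HR)$. The partners of the points of $X\cap Y$ are distinct and lie outside $Y$. Hence $|X\setminus Y|\ge n_R/2$, and
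$$\frac{n_R}2\le|\tilde X|-|Y|\le P(R/H^3)-P(15HR)\le P(R/H^3)-P(2^\nu R/H^3).$$
The function $P$ is nonincreasing with values in $[1,K]$. The sum of the right side over all powers of two thus telescopes to at most $\nu K$. ∎

**Completion of the proof.** First let Algorithm 1 run without a budget. We maintain the invariant that $u$ is cached or lies in a queued ball.

By (1), the first reply is within $(\lambda+1)R_0$ of $u$. By Lemma 5, step 1 establishes the invariant except with probability $e^{-Q/7}$.

Suppose that a phase removes a ball containing $u$. Then $\mathrm{dist}(u,C)\le2R$. By Lemma 3, some reply is within $R/4$ of $u$, except with probability $2^{-Q}$. This reply is within $3HR$ of $C$, so some $c'\in C'$ is within $R/2$ of $u$. Either $u=c'$, or Lemma 5 restores the invariant except with probability $e^{-Q/7}$.

The queue eventually empties. By Lemma 6 and a union bound over targets, the probability of missing any target is at most
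$$K(1+4\nu K)e^{-Q/7}\le1/4.$$

It remains to count rounds. We have $|C|,|C'|\le n_R$, so generation $0$ of $\mathrm{Refine}(C,2R)$ has expected size at most $mn_R$. For a retained particle, $(\mu,V)=(\mu_q,V_q)$ for some $q$ on $S_R$. For $i<\ell$ we have $\sigma_i/H>R/(4H^2)\ge R/H^3$, so $n_R$ balls of radius $\sigma_i/H$ cover $S_R$. Apply Lemma 2 with $h$ equal to the integrand of Lemma 4. It shows that generation $i+1$ has expected size at most $5mn_R^\lambda$.

Each particle costs $J_*$ rounds, where $J_*=1$ if $\lambda=1$ and $J_*=J+1$ otherwise. Since $n_R\le K$, Lemma 6 gives $\sum_Rn_R^\lambda\le2\nu K^\lambda$. Including the calls to $\mathrm{Shrink}$, the expected number of rounds is
$$O\big(J_*Qm\ell\nu K^\lambda\big)=O\big(J_*K^\lambda H^4\log^3H\,\log(KH)\big).$$
Let $T_\lambda(K)$ be four times this bound. By Markov's inequality, the budget is exceeded with probability at most $1/4$, so the success probability is at least $1/2$. The stated orders follow from $J=O(H^4)$ and the bound on $H$. The guarantee holds conditionally on earlier runs, which justifies repetition. ∎

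### A.2 Proof of Theorem 2

(a) Apply Theorem 1 to client 1, broadcasting its queries. Then broadcast each of its at most $K$ cached models. Keep those that every client returns unchanged, and output the one with the least average reported loss. For each retained model, this average is its value of $F$. Setting $w=u$ in (1) forces $y=u$, so the shared minimizer is retained whenever it was cached.

(b) Apply Theorem 1 to all clients in parallel, with failure probability $\beta/N$ each. By Proposition 1, the caches then contain all centers and their losses. By (3), the average of the selected models minimizes $F$. ∎

### A.3 Proof of Theorem 3

We use two standard facts about the unit sphere of $\mathbb R^d$.

- For uniform $u$, a fixed unit vector $e$ and $0\le\tau<1$, we have $\Pr[\langle e,u\rangle\ge\tau]\le e^{-d\tau^2/2}$ (Ball, 1997, Lemma 2.2).
- For fixed $\alpha\in(0,1)$, there is a set $E$ of at most $(1-\alpha^2)^{-d/2}e^{o(d)}$ unit vectors with $\max_{e\in E}\langle w,e\rangle\ge\alpha\|w\|$ for all $w$ (Wyner, 1967).

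**Construction.** Put $t^2=\lambda-3\alpha\sqrt\lambda(\lambda-1)$. Choose $\alpha\le1/(36\lambda)$ so small that $(1-\alpha)t^2>\lambda-\varepsilon$. Then $1\le t^2\le\lambda$. Take $d=\lfloor2(1-\alpha)\alpha^{-2}\ln K\rfloor$. Since $-\ln(1-\alpha^2)\le\alpha^2/(1-\alpha^2)$, we have $|E|\le K^{1/(1+\alpha)+o(1)}\le K-1$ for large $K$.

Let $E_1,\dots,E_N$ be independent random rotations of $E$. A given pair of vectors from different copies has inner product above $3\alpha$ with probability at most $2K^{-8}$. We may therefore fix rotations for which no such pair exists.

Draw $u$ uniformly from the sphere. The event $\mathcal E$ that $\langle u,e\rangle\le3\alpha$ for all $e\in\bigcup_nE_n$ has probability $1-o(1)$. Define
$$S_n=tE_n\cup\{u\},\qquad F_n(w)=\min_{s\in S_n}\big\{\lambda-\|s\|^2+\|w-s\|^2\big\}.$$
The reply to $w$ maximizes $\langle w,s\rangle$, with ties broken by a fixed order that puts $u$ last. The hard distribution is this one conditioned on $\mathcal E$.

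**Validity.** On $\mathcal E$, condition (2) holds. The points of $tE_n$ have equal depth, and for $s\in tE_n$ the requirement $t^2-1\le\theta\|s-u\|^2$ is equivalent to $t^2\le\lambda-(\lambda-1)\langle u,s\rangle$. This follows from $\langle u,s\rangle\le3\alpha\sqrt\lambda$.

Moreover, $F(w)=\min_{\bar s}\{\lambda-\|\bar s\|^2+\|w-\bar s\|^2\}$, where $\bar s$ ranges over averages of one point from each $S_n$. If a fraction $f$ of the selected points differ from $u$, then
$$\|\bar s\|^2\le(1-f)^2+6\alpha tf(1-f)+\frac{ft^2}N+3\alpha t^2f^2\le1-\frac f4.$$
Thus $u$ is a shared global minimizer with $F(u)=\lambda-1$. At any $w$ where no client replies $u$, the active selection has $f=1$, so $F(w)\ge\lambda-3/4$.

**Hardness.** Run the server against the sets $tE_n$ alone, treating its output as one more broadcast. In $T$ rounds it makes at most $N(T+1)$ queries, all independent of $u$. Adding $u$ changes the reply to $w$ only if $\langle w,u\rangle>t\alpha\|w\|$. This has probability at most
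$$e^{-dt^2\alpha^2/2}\le2K^{-(1-\alpha)t^2}.$$
For $T\le K^{\lambda-\varepsilon}$, no reply changes with probability $1-o(1)$, also after conditioning on $\mathcal E$. In that case the two runs coincide, and the output has excess loss at least $1/4$. ∎

### A.4 Proof of Theorem 4

As in Appendix A.3, compare with the run in which $u$ is absent, and count the output as a broadcast. It suffices to bound the probability that a fixed query has reply $u$, and to bound $F$ from below where neither client replies $u$.

(a) Let $a_\pm=\pm\frac{\sqrt\gamma}5e_1$, and draw $u$ uniformly from the unit sphere of $e_1^\perp$. Set
$$F_\pm(w)=\tfrac12\min\{\|w-a_\pm\|^2,\ (1+\gamma)\|w-u\|^2\}.$$
Suppose that the second piece is active at $w$. Put $z=w-a_\pm\ne0$ and $v=u-a_\pm$. Then
$$2(1+\gamma)\langle z,v\rangle\ge\gamma\|z\|^2+(1+\gamma)\|v\|^2\ge2\sqrt{\gamma(1+\gamma)}\,\|z\|\|v\|.$$
Since $\|v\|\ge1$, we get $\langle z,u\rangle\ge(\sqrt{\gamma/2}-\sqrt\gamma/5)\|z\|\ge\frac{\sqrt\gamma}2\|z\|$. This has probability at most $e^{-\gamma(d-1)/8}$. Where both first pieces are active, $F(w)\ge\frac12\|a_+\|^2=\gamma/50$.

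(b) Draw $u$ uniformly from the unit ball of $e_1^\perp$. For $n=1,2$, set
$$S_n=\{w:|w_1|=n/4\}\cup\{u\},\qquad F_n=\tfrac12\mathrm{dist}(\cdot,S_n)^2.$$
If $|w_1|>1/2$, a hyperplane is strictly closer to $w$ than $u$ is. Otherwise a hyperplane is within distance $1/2$. The reply can thus be $u$ only if $\|w-u\|\le1/2$, which has probability at most $2^{-(d-1)}$. Where neither client replies $u$, the two distances sum to at least $1/4$, so $F(w)\ge1/128$. ∎
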